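# How Much Stationary Bias Can Momentum Remove? An Order Barrier at Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under isotropic Gaussian gradient noise, stochastic gradient descent with learning rate $\alpha$ samples a Gibbs distribution up to a bias of order $\alpha$. Gitman, Lang, Zhang and Xiao computed the corresponding term for quasi-hyperbolic momentum (QHM) on quadratics, and their coefficient can vanish. We ask how many orders of bias momentum can cancel for all smooth objectives at once, using fixed coefficients and one gradient per step. QHM has order two exactly where their coefficient vanishes, and never order three. Longer memory gives order three. No amount of memory gives order eight, even if the iterates may also be perturbed by independent Gaussian noise. With such a perturbation order seven is attained, so seven is the exact limit.

## 1 Introduction

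A stochastic gradient method for an objective $F$ observes $g^k=\nabla F(x^k)+\xi^k$, where $\xi^k$ is noise with covariance $\Sigma_\xi$. With fixed parameters, its iterates settle into a stationary distribution. A useful model is QHM [1],
$$d^k=(1-\beta)g^k+\beta d^{k-1},\qquad x^{k+1}=x^k-\alpha\big[(1-\nu)g^k+\nu d^k\big].$$
It contains SGD ($\nu=0$), the heavy ball method ($\nu=1$) and Nesterov's method ($\nu=\beta$). For $F=\frac12x^TAx$, Gitman et al. [2, Theorem 5] found that the stationary covariance $\Sigma_x$ satisfies
$$\operatorname{tr}(A\Sigma_x)=\frac\alpha2\operatorname{tr}\Sigma_\xi+\frac{\alpha^2}4\,\Gamma\operatorname{tr}(A\Sigma_\xi)+O(\alpha^3),\qquad \Gamma=1+\frac{2\nu\beta}{1-\beta}\Big[\frac{2\nu\beta}{1+\beta}-1\Big].$$

They use this formula to make the stationary loss small, but it has a second reading. If $\Sigma_\xi=(2/\alpha)I$, the first term is the value under the Gibbs distribution $\pi\propto e^{-F}$, and the second is a sampling bias. For SGD and heavy ball, $\Gamma>0$. For intermediate $\nu$ it can be zero.

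Does this cancellation survive on non-quadratic objectives? Can more momentum buffers cancel the later terms? Without noise, Adams–Bashforth methods follow the gradient flow to any order by storing enough past gradients, so one might expect no limit. We show that there is a limit and determine it.

### 1.1 Contributions and outline

- Section 3 shows that $\Gamma=0$ is necessary and sufficient for QHM to have bias $O(\alpha^2)$ on all smooth objectives. A combination of five stochastic gradients achieves $O(\alpha^3)$.
- Section 4 expresses the order of any momentum method through sums indexed by weighted graphs.
- Section 5 contains the main result: the largest possible order is seven.

Section 6 discusses implications and limitations. Proofs are in the appendices.

## 2 Related work

**Stationary analysis.** Mandt et al. [3] view constant-step SGD, with or without momentum, as an approximate sampler. Our starting point is the second-order formula of [2].

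**High-order samplers.** The Leimkuhler–Matthews scheme has second-order bias with one gradient per step [4, 5]. It filters the noise and the gradient differently. Ye et al. [6] extend second-order accuracy to stochastic gradients by correcting the noise. Higher orders have been obtained using derivatives of the force or several evaluations per step [7, 8]. We know of no earlier fixed-coefficient discretization of overdamped Langevin dynamics that exceeds order two with one gradient per step.

**Order barriers.** Dahlquist's barriers [9] restrict multistep methods through the number of steps or through A-stability. The barrier here involves neither.

**Techniques.** The error expansion follows Talay and Tubaro [10]. The graph sums are response diagrams in the style of [11], related to the exotic trees of [8]. Appendix D uses the fluctuation–dissipation relation [12] and the tree interpolation argument of cluster expansions [13].

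## 3 Second and third order

**Assumption 1.** $F$ is a smooth function on the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, and the $\xi^k$ are independent $N(0,(2/\alpha)I)$ vectors.

No convexity is assumed.

**Definition 1.** A *momentum method* is a recursion
$$\tilde x^{k+1}=\tilde x^k-\alpha\sum_{j\ge0}w_jg^{k-j},\qquad x^k=\tilde x^k+\sqrt{2\alpha}\sum_{j\ge0}v_j\eta^{k-j},\qquad \sum_jw_j=1 .$$
The $\eta^k$ are independent standard Gaussian vectors generated by the method. The real sequences $w,v$ do not depend on $\alpha$, and their generating functions are rational with no pole in the closed unit disc. The method is *plain* if $v=0$.

The rationality condition says that the method has finitely many stable buffers. QHM is plain, and so is aggregated momentum [14] after normalization. The condition $\sum w_j=1$ fixes the effective learning rate, so a method cannot gain accuracy by slowing down.

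Let $\pi_\alpha$ be the law of $x^k$ in any stationary state. The method has *order $p$* if
$$\pi_\alpha(\phi)=\pi(\phi)+O(\alpha^p)$$
for every $n$, every $F$ and every smooth $\phi$. Every method has order one (Lemma 2).

**Theorem 1.** *For $0\le\beta<1$ and $0\le\nu\le1$, QHM has order two if and only if $\Gamma=0$. It never has order three.*

The curve $\Gamma=0$ is $4\nu\beta=1+\beta\pm\sqrt{(1+\beta)(5\beta-3)}$. The smallest possible momentum is $\beta=3/5$, with $\nu=2/3$. Nesterov's method lies on the curve when $4\beta^3+2\beta^2=\beta+1$, that is, $\beta\approx0.603$.

**Theorem 2.** *For every sufficiently large $M$, some plain method of the form $x^{k+1}=x^k-\alpha\sum_{i=0}^4w_{iM}\,g^{k-iM}$ has order three.*

## 4 Order conditions

Extend $w$ and $v$ by zero to negative indices, and put
$$R_t=\sum_{j<t}w_j,\qquad D_t=\sum_{j\in\mathbb Z}\big[(R_{j+t}-R_j)^2+(v_{j+t}-v_j)^2\big].$$
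Here $R_t$ is the response to a gradient observed $t$ steps ago. When $F=0$, each coordinate of $x^t-x^0$ has variance $2\alpha D_t$.

Take a connected graph on $\{0,\dots,m\}$ with root $0$ and positive edge weights $u_{ij}$, and set $u_{ij}=0$ for non-edges. Give vertex $i$ an *age* $t_i$, with $t_0=0$, and define
$$I(u)=\sum_{t_1,\dots,t_m\in\mathbb Z}\ \prod_{i=1}^m\Big(\sum_{j=0}^mu_{ij}R_{t_i-t_j}\Big)\exp\Big(-\sum_{i<j}u_{ij}D_{t_i-t_j}\Big).\tag{1}$$
When the product is expanded, each non-root vertex chooses a strictly younger neighbour. So (1) is a sum over spanning trees, in which tree edges and other edges carry, respectively,
$$K_u(t)=uR_te^{-uD_t},\qquad C_u(t)=e^{-uD_t}.$$

**Theorem 3.** *A method has order $p$ if and only if $I(\alpha u)=1+O(\alpha^p)$ for every connected weighted graph. If the bias is $O(\alpha^p)$ for all $F,\phi$ in dimension $n$, this estimate holds for all graphs with at most $n$ edges.*

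## 5 The barrier at order seven

**Theorem 4.** *No momentum method has order eight. For every method there are smooth $F,\phi$ on $\mathbb T^6$ and a constant $c_0>0$ such that $|\pi_\alpha(\phi)-\pi(\phi)|\ge c_0\alpha^7$ for all small $\alpha$.*

**Theorem 5.** *There is a momentum method of order seven with $w$ and $v$ finitely supported.*

In continuous time, the relation $R=D'$ for $t>0$ makes every $I$ equal to one. In discrete time there is always a defect, because the chain rule fails.

Up to order $\alpha^6$, the necessary conditions are independent to first order around a suitable exact continuous model. Small changes of the coefficients can therefore cancel the defect. At order $\alpha^7$, one combination of conditions is a sum of squares. Its vanishing would force a periodic function of frequency to be linear.

## 6 Practical implications and limitations

When QHM is used for sampling, choosing $(\beta,\nu)$ on the curve $\Gamma=0$ gains an order at no cost. The choice does not depend on $F$. The update $x^{k+1}=x^k-\alpha(\frac34g^k+\frac14g^{k-4})$ also has order two, by (7) below.

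Theorem 5 is an existence result. We do not bound its memory or error constant, and its method has $v\ne0$. For plain methods we prove only that the best order lies between three and seven.

The barrier concerns Definition 1. It does not cover coefficients that depend on $\alpha$ or $k$, or methods that can separate $\xi^k$ from $\nabla F$.

## 7 Conclusion

The zeros of a coefficient computed for quadratics make QHM a second-order sampler for every smooth objective on the torus. More memory, together with a Gaussian perturbation, raises the order to seven and no further. Whether seven can be reached without the perturbation remains open.

## Appendix A: Stationary Expansion Proofs

Write $R_t=\mathbf 1_{t>0}+\rho_t$ and $D_t=|t|-c+\delta_t$, where $\rho$ and $\delta$ decay exponentially. Put $\tilde R_t=R_t-R_{-t}$.

We need an unrooted companion of $I$. For a connected graph on $\{1,\dots,m\}$ and small $a\in\mathbb C^m$ with $\sum a_i=0$, let
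$$J(u,a)=\sum_{t\in\mathbb Z^m,\ t_1=0}\ \prod_{i=1}^m\Big(a_i+\sum_{j=1}^mu_{ij}R_{t_i-t_j}\Big)\exp\Big(-\sum_ia_it_i-\sum_{i<j}u_{ij}D_{t_i-t_j}\Big).$$
The summand is invariant under a common shift of the ages.

**Lemma 1.** *There are convergent Laurent expansions $I(\alpha u)=\sum_j\alpha^jI_j(u)$ and $J(\alpha u,\alpha a)=\sum_j\alpha^jJ_j(u,a)$. The coefficients are homogeneous rational functions, regular at connected $u$ and $a=0$. If deleting the root leaves a connected graph, then with $a_i=u_{0i}$ and $U_0=\sum_iu_{0i}$,*
$$J_{j+1}=(U_0I_j)\big|_{U_0=0}.\tag{2}$$

*Proof.* Substitute $R=\mathbf 1_{t>0}+\rho$ and $e^{-uD_t}=e^{-u(|t|-c)}\big(1+(e^{-u\delta_t}-1)\big)$, and multiply out. Split the sum according to the order of the ages, ties included, and sum over the gaps between consecutive distinct ages.

Call a gap *covered* if a decaying factor, $\rho$ or $e^{-u\delta}-1$, joins vertices on opposite sides of it. The sums over covered gaps are holomorphic near $(u,a)=0$. An uncovered gap contributes $1/(e^U-1)$, where $U$ is the total weight crossing it. In $J$, this $U$ also includes the $a_i$ of the older vertices. This gives the expansions.

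Near $u_{01}=\dots=u_{0m}=0$, the only denominator of $I$ that can vanish comes from an uncovered gap next to the root. Those terms add up to $e^{cU_0}/(e^{U_0}-1)$ times the sum defining $J$, with the youngest age fixed at zero. This gives (2). ∎

**Lemma 2.** *There is an asymptotic expansion $\pi_\alpha(\phi)\sim\sum_{j\ge0}\alpha^jE_j(F,\phi)$ with $E_0=\pi(\phi)$. It is locally uniform on finite-dimensional families of $F$, and its coefficients are smooth on such families.*

*Let $\mathcal L_0=\Delta-\nabla F\cdot\nabla$ and $\mathcal L_0h=\phi-\pi(\phi)$. If the method has order $j$, then $E_j=\pi(hQ_j)$. Here $Q_j$ is a linear combination of complete contractions of derivatives of copies of $F$, with $2j+2$ derivatives in total. Its coefficients depend only on the method.*

*Proof.* Put $\varepsilon=\sqrt\alpha$ and $y^k=\tilde x^k+\alpha\sum_{t\ge1}\rho_tg^{k-t}$. By rationality the method can be written
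$$y^{k+1}=y^k-\varepsilon^2g^k,\qquad z^{k+1}=Bz^k+b\,\varepsilon g^k+b'\eta^{k+1},\qquad x^k=y^k+\varepsilon\,\ell^Tz^k .$$
The coefficients act identically on all $n$ coordinates, and $B$ has spectral radius below one. Since $\nabla F$ is bounded, stationary laws exist and all moments of $z$ are bounded uniformly for $\alpha\le1$.

Consider polynomials in $z$ with coefficients smooth in $y$. On these, Taylor's formula expands the transition operator as $\mathcal T\sim\sum_l\varepsilon^l\mathcal T_l$, with remainders polynomially bounded in $z$. The operator $\mathcal T_0$ acts only on $z$ and has a Gaussian invariant law $\langle\cdot\rangle$. The series $f^\sharp=\sum_{i\ge0}\mathcal T_0^i(f-\langle f\rangle)$ converges, and stationarity gives
$$\mathbb Ef\sim\mathbb E\langle f\rangle+\sum_{l\ge1}\varepsilon^l\,\mathbb E\,\mathcal T_lf^\sharp .$$
Iterating expresses $\mathbb Ef$, to any order, through expectations of functions of $y$.

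Apply this to the Taylor series of $h(x)$. The result is $\mathbb Eh(y)$ plus higher-order terms, so the relation can be inverted order by order. Now apply both steps to $\mathbb E(\mathcal T-1)h(y)=0$. We obtain
$$\sum_{j\ge0}\alpha^j\pi_\alpha(\mathcal L_jh)\sim0 .$$
Each factor $\varepsilon$ comes with exactly one derivative, and Gaussian averages contract indices in pairs. Hence odd powers of $\varepsilon$ vanish, and $\mathcal L_jh$ consists of complete contractions with $2j+2$ derivatives.

Solving the elliptic equation for $h$ gives $\pi_\alpha(\phi)\sim\pi(\phi)-\sum_{j\ge1}\alpha^j\pi_\alpha(\mathcal L_jh)$. Iteration yields the expansion, with the stated uniformity and smoothness. For a method of order $j$ it yields $E_j=-\pi(\mathcal L_jh)$, and integration by parts gives $Q_j$. ∎

Now take a connected graph with weights $u_e=k_e^2$, where the $k_e$ are positive integers. Use one torus coordinate for each edge. Let $p_i$ have entry $\pm k_e$ at each edge $e$ incident to $i$, with opposite signs at the two ends. Then $p_i\cdot p_j=-u_{ij}$ for $i\ne j$ and $|p_0|^2=U_0$. The only linear relation among the $p_i$ is $\sum_ip_i=0$. Set
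$$\phi=\cos(p_0\cdot x),\qquad F=-2\theta\sum_{i=1}^m\cos(p_i\cdot x).$$

**Lemma 3.** *The coefficient of $\theta^m$ in $E_j(F,\phi)$ is $I_j(u)$. Moreover $I_0=1$, and $I_j=0$ for $j<0$.*

*Proof.* Condition on the state at time $-T$, where $T=\lceil\alpha^{-2}\rceil$, and expand $\phi(x^0)$ in $\theta$ to degree $m$. For $|\theta|\le\alpha^2$, Gronwall's inequality bounds the remainder by $O(|\theta|^{m+1}\alpha^{-C})$ for some constant $C$.

The coefficients are sums over rooted trees whose vertices have ages at most $T$ and wave vectors $\pm p_i$. An edge from a parent $(p',t')$ to a child $(p,t)$ contributes $-\alpha\,p\cdot p'R_{t-t'}$. The product is multiplied by $\mathbb E\exp(i\sum p\cdot x^{-t})$, computed for $F=0$.

Suppose that the wave vectors of the vertices younger than $s$ have a nonzero sum, and that $s$ is far from all the ages. Then the noise of age $s$ adds at least a constant times $\alpha$ to the variance of this phase.

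A sum of $\pm p_0$ and at most $m$ further wave vectors vanishes only if it uses every $p_i$ once, all with the same sign. All other terms are therefore exponentially small in $1/\alpha$, and so are terms with an age above $T/2$. In the remaining terms the initial state has an exponentially small effect, and the Gaussian expectation is $\exp(-\alpha\sum u_{ij}D_{t_i-t_j})$. Thus, for every $N$,
$$\pi_\alpha(\phi)=\theta^mI(\alpha u)+O(|\theta|^{m+1}\alpha^{-C})+O(\alpha^N).$$

Put $\theta=s\alpha^K$ with $s\in[0,1]$ and $K$ large, and compare the coefficient of $s^m$ with Lemma 2. Finally, the coefficient of $\theta^m$ in $\pi(\phi)$ is one. ∎

**Proof of Theorem 3.** Necessity follows from Lemma 3, since a rational function that vanishes at all positive square weights is zero.

Conversely, suppose the method has order $j$. Evaluate the part of $Q_j$ of degree $m$ in $F$, as a multilinear form, on $m$ plane waves. This gives a polynomial $N_m$ of degree $j+1$ in the Gram matrix of $p_1,\dots,p_m$. The $u_{il}$, $0\le i<l\le m$, are linear coordinates for that matrix.

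At $F=0$ we have $h=-\phi/U_0$. So if $N_1=\dots=N_{m-1}=0$, Lemmas 2 and 3 give $U_0I_j=\pm N_m$. By induction on $m$ we obtain:

**(P)** If $I_j$ vanishes on graphs with fewer than $m$ non-root vertices, then $U_0I_j$ is a polynomial on graphs with $m$ non-root vertices.

If $I_j$ always vanishes, the same induction gives $Q_j=0$, so the method has order $j+1$. ∎

## Appendix B: Order Condition Proofs

Put $S_u(t)=K_u(t)-K_u(-t)$ and
$$\Delta_{u,u'}=S_u*C_{u'}-S_{u'}*C_u .$$

**Lemma 4.** *Suppose a non-root vertex has exactly two neighbours $i,j$, joined to it with weights $u,u'$. Subtract from $I$ its value with these weights exchanged. The spanning trees that use both edges cancel. The others combine into a single non-tree edge carrying $\Delta_{u,u'}(t_j-t_i)$.*

*Proof.* Sum over the age of the middle vertex. If both edges are used, we get $K_u*K_{u'}$, which is symmetric in the weights. Otherwise we get $(K_u*C_{u'})(\tau)+(K_{u'}*C_u)(-\tau)$, where $\tau=t_j-t_i$. Antisymmetrize, using that $C_u$ is even. ∎

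A *block* is a connected loopless multigraph with at least two vertices and no cut vertex. For a block $\gamma$ with $E$ edges, let $\partial^\gamma=\prod_{e\in\gamma}\partial/\partial u_e$. We define two kinds of *conditions*, evaluated at $a=0$ with all weights equal to one.

- **(A)** For rooted $\gamma$, take $\partial^\gamma I_E$. Its level is $E$.
- **(B)** For unrooted $\gamma$ and $k\ge2$, take $f(-\partial_a)\partial^\gamma J_{E+k}$. Here $f$ runs over a basis of the homogeneous degree-$k$ polynomials in the ages that are invariant under shifts and under automorphisms of $\gamma$. Its level is $E+k-1$.

We take one graph from each isomorphism class. From (A) we omit the four-cycle whose edge multiplicities, read from the root, are $1221$.

**Lemma 5.** *A method of order $j$ has order $j+1$ if and only if all conditions of level $j$ vanish.*

*Proof.* Necessity follows from Theorem 3 and (2). For sufficiency we use three identities.

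1. If a graph splits into two parts at a cut vertex, then $I=I'I''$, by the spanning tree formula.
2. For such a splitting, $J=J'H''+H'J''$. Here $J',J''$ belong to the two parts, with $a$ at the cut vertex chosen so that each part has sum zero. The sums $H',H''$ are $J',J''$ with the factor of the cut vertex omitted. They stay bounded under the scaling $(\alpha u,\alpha a)$. To prove the identity, fix the age of the cut vertex and split its factor between the parts.
3. $J(u,0)=0$, because the youngest vertex has factor zero. The part of $J$ linear in $a$ is $\sum_ia_iI^{(i)}$, where $I^{(i)}$ is rooted at $i$.

We show $I_j=0$ by induction on $m$. By (P), $U_0I_j$ is a polynomial, and by (2) so is $J_{j+1}$. By identities 1 and 2 and the induction hypothesis, they vanish on graphs with a cut vertex. So each $u$-monomial of $J_{j+1}$ is a block on all $m$ vertices. (A disconnected monomial would make the root a cut vertex. For $m=1$, $J=0$.)

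By identity 3, every term of $J_{j+1}$ has degree at least two in $a$. Conditions (B) therefore give $J_{j+1}=0$. Hence $I_j$ is itself a polynomial, and its monomials are blocks by identity 1.

Conditions (A) remove all its coefficients except possibly that of $1221$. On a rooted four-cycle, antisymmetrize $I$ in the first two weights and in the last two. By Lemma 4 the result is zero, since the vertex opposite the root is left without a parent. So the coefficients satisfy $e_{1221}=e_{1212}+e_{2121}-e_{2112}=0$. ∎

**Proofs of Theorems 1 and 2.** The conditions of levels one and two involve only two vertices. For a single edge, with sums over $t\ge1$,
$$I(u)=e^{cu}\Big[\frac u{e^u-1}+u\sum\rho_t-u^2\sum(t\rho_t+R_t\delta_t)\Big]+O(u^3).\tag{3}$$
Also $J=-a\,\mathcal E$, where $a=a_1$ and
$$\mathcal E(u,a)=\sum_{t\in\mathbb Z}(a+u\tilde R_t)e^{-at-uD_t}.\tag{4}$$
Summing the geometric series shows that $\mathcal E$ is holomorphic near zero, with lowest term
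$$au\Big[\frac13-c-2\sum_{t\ge1}(t\rho_t+\delta_t)\Big].\tag{5}$$

For a plain method and $t\ge1$,
$$c=-2m_0-2m_2,\qquad\delta_t=-2\sum_{s>t}\rho_s-2\sum_s\rho_s\rho_{s+t},\tag{6}$$
where we write $m_0=\sum\rho_t$, $m_1=\sum t\rho_t$, $m_2=\sum\rho_t^2$ and $m_3=\sum_{s,t}\rho_s\rho_t\rho_{s+t}$. Substitute (6) into (3) and (5). By Lemma 5, order two is equivalent to
$$m_0+2m_2+\tfrac12=0.\tag{7}$$
Order three is equivalent to (7) together with
$$m_1+m_0^2-m_0+\tfrac16=0,\qquad 2m_3+\tfrac12m_0^2-m_2+\tfrac1{24}=0.\tag{8}$$

For QHM, $\rho_t=-\nu\beta^t$ for $t\ge1$, and the left side of (7) is $\Gamma/2$. Put $\mu=\nu\beta/(1-\beta)\ge0$. Then (7) reads $2\mu^2(1-\beta)/(1+\beta)=\mu-\frac12$. The first equation of (8) reads $\mu/(1-\beta)=\mu^2+\mu+\frac16$. Eliminating $\beta$ gives $\mu=-1$, which is impossible. This proves Theorem 1.

For Theorem 2, let $\rho$ equal $-\frac12,y_1,y_2,y_3$ on the first four intervals of length $M$, and zero afterwards. Divide (7) by $M$ and (8) by $M^2$. The resulting equations are polynomial in $(y,1/M)$ and hold at $(0,0)$. Their Jacobian in $y$ there has rows
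$$(1,1,1),\qquad\tfrac12(1,3,5),\qquad-\tfrac14(1,2,2).$$
These are independent, so the implicit function theorem applies. ∎

## Appendix C: Proof of the Barrier

Suppose the bias is $O(\alpha^8)$ for all $F,\phi$ on $\mathbb T^6$. We derive a contradiction. Theorem 4 then follows from the expansion in Lemma 2.

**Step 1: a sum of squares.** Join vertices $1$ and $2$ by three paths of length two. Let the middle vertex of the first path be the root, with both weights equal to $\alpha$. Give each of the other two paths the weights $\alpha$ and $4\alpha$, in either order.

Take the alternating sum of $I$ over the four choices. By Theorem 3 it is $O(\alpha^8)$. By Lemma 4 it equals
$$\sum_\tau\Big(\sum_tK_\alpha(t)K_\alpha(t+\tau)\Big)\Delta_{\alpha,4\alpha}(\tau)^2 .$$
Since $R_t\to1$ and $D_t=|t|+O(1)$, the inner sum is at least a constant times $\alpha e^{-\alpha|\tau|}$ for small $\alpha$, uniformly in $\tau$. Hence
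$$\Delta_{\alpha,4\alpha}(\tau)=O(\alpha^{7/2})\quad\text{for }|\tau|\le1/\alpha.\tag{9}$$
For all $\tau$ it is bounded, because $\|S_u\|_1=O(1)$ and $0\le C_u\le1$.

**Step 2: passing to frequencies.** Write $\hat f(\omega)=\sum_tf_te^{-i\omega t}$, as a distribution on the circle. Locally uniformly for $\omega\ne0$,
$$\hat C_u=-u\hat D+\tfrac12u^2\widehat{D^2}+O(u^3),\qquad\hat S_u=u\hat{\tilde R}-u^2\widehat{\tilde RD}+O(u^3).$$
Therefore
$$\hat\Delta_{\alpha,4\alpha}=6\alpha^3\big(\hat{\tilde R}\,\widehat{D^2}-2\hat D\,\widehat{\tilde RD}\big)+O(\alpha^4).$$
Pair this with a smooth function supported away from zero. Its Fourier coefficients decay rapidly, so by (9) the pairing is $O(\alpha^{7/2})$. Thus
$$\hat{\tilde R}\,\widehat{D^2}=2\hat D\,\widehat{\tilde RD}\qquad(\omega\ne0).\tag{10}$$

For $\omega\ne0$ define
$$P=-\hat D=2|\hat R|^2+2|\hat v|^2,\qquad\Omega=-2\operatorname{Im}\hat R/P,$$
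so that $\hat{\tilde R}=-i\Omega P$. Both functions are rational in $e^{i\omega}$, with $P$ even and $\Omega$ odd. The functions $P$ and $\Omega P$ have poles only at zero, where $P\sim2/\omega^2$. Also $\Omega^2P\le2$, so $\Omega^2P$ has no poles.

The coefficient of $u$ in $\mathcal E(u,i\omega)$ is $-iP(\Omega-\omega)$. By (2) and Theorem 3 for the triangle, the term (5) vanishes. Hence
$$\Omega(\omega)=\omega+O(\omega^5).\tag{11}$$

As distributions, $\hat{\tilde R}$ is the principal value of $-i\Omega P$, and $\hat D$ is the finite part of $-P$ plus a point mass at zero. The point mass does not matter, since (10) is unchanged when a constant is added to $D$.

Write $\omega_1+\omega_2+\omega_3=0$, $P_i=P(\omega_i)$ and $\Omega_i=\Omega(\omega_i)$. The convolution theorem turns (10) into
$$\mathrm{p.v.}\!\int(\Omega_1+\Omega_2+\Omega_3)P_1P_2\,d\omega_1=0\quad\text{for almost every }\omega_3.\tag{12}$$

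**Step 3: a second sum of squares.** Let
$$H=\Omega_3(\Omega_1+\Omega_2+\Omega_3)P_1P_2P_3 .$$
Its poles lie on the lines $\omega_i=0$, and $\Omega_1+\Omega_2+\Omega_3$ vanishes on each of these lines. So $H$ has at most simple poles on $\omega_1=0$ and $\omega_2=0$, and none on $\omega_3=0$.

Thus $(1-e^{i\omega_1})(1-e^{i\omega_2})H$ is analytic on $\mathbb T^2$. By (11) it vanishes at the origin. Consequently
$$H=\frac{\Theta_1}{1-e^{i\omega_1}}+\frac{\Theta_2}{1-e^{i\omega_2}}$$
with $\Theta_1,\Theta_2$ smooth.

Integrate $H$ over the region $\min_i|\omega_i|\ge\epsilon$. For each of the two terms, restoring the two strips that do not contain its polar line changes the integral by $O(\epsilon\log(1/\epsilon))$. Its principal value at fixed $\omega_3$ converges uniformly. By (12), the integral of $H$ therefore tends to zero as $\epsilon\to0$.

The region is symmetric in the three frequencies, so this integral equals
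$$\frac13\int_{\min_i|\omega_i|\ge\epsilon}(\Omega_1+\Omega_2+\Omega_3)^2P_1P_2P_3 .$$
The integrand is nonnegative and $P$ has finitely many zeros. Hence $\Omega(\omega_1+\omega_2)=\Omega(\omega_1)+\Omega(\omega_2)$, and so $\Omega(\omega)=\omega$ near zero. This is impossible for a periodic meromorphic function. ∎

## Appendix D: Construction of a Seventh-Order Method

### D.1 An exact family in continuous time

Fix a smooth probability density $b$ with compact support in $(0,1)$. For $\psi,\chi\in C_c^\infty(0,1)$ and $t>0$, put
$$d(t)=\frac12\int_0^t\Big(1+\int_0^sb\Big)ds+\psi(t),\qquad r(t)=d'(t)+\chi(t).$$
Extend $d$ evenly and $r$ by zero. Define $I$ and $J$ with $r,d$ in place of $R,D$ and with integrals in place of sums. Lemma 1 holds with $1/U$ in place of $1/(e^U-1)$.

Let $\Lambda(\psi,\chi)$ be the vector of all conditions of level at most six. It is polynomial in $(\psi,\chi)$, because each occurrence of these functions carries a factor $u$.

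**Lemma 6.** $\Lambda(\psi,0)=0$ *for every $\psi$.*

*Proof.* For a set $A$ of non-root vertices, define $G_A(T)$ by modifying the integral $I$ as follows. Fix the ages in $A$ at $T$, omit their factors from the product, and integrate the other non-root ages over $(0,T)$.

Differentiate $\sum_AG_A(T)$. The exponential in $G_A$ gives the factor
$$-\sum_{l\in A}\sum_{j\notin A}u_{lj}d'(T-t_j).$$
The boundary terms of the $G_{A\setminus\{l\}}$ give the opposite factor, with $r$ in place of $d'$. Since $r=d'$, the sum is constant in $T$. It equals $1$ at $T=0$ and tends to $I$ as $T\to\infty$. So $I=1$, and $J=0$ by (2). ∎

### D.2 Independence of the conditions

**Lemma 7.** *For some $\psi$, the linear map $\Lambda'(\psi)=\partial_\chi\Lambda(\psi,0)$ is onto.*

*Proof.* Suppose not, and choose $\psi^*$ at which the rank is largest.

**Step 1: a relation.** By Cramer's rule there is a covector $\lambda(\psi)$ with
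$$\lambda(\psi)\cdot\Lambda'(\psi)\chi=0\quad\text{for all }\psi,\chi,\qquad\lambda(\psi^*)\ne0.\tag{13}$$
Its entries are polynomials in finitely many numbers $\Lambda_l'(\psi)\chi_k$, with the $\chi_k$ fixed.

Among the conditions with nonzero coefficient at $\psi^*$, keep those with the largest number $V$ of vertices. Among these, keep those with the largest number $E$ of edges. For each block $\gamma$ of this size and each vertex $s$, put
$$q_s(t)=|\operatorname{Aut}\gamma|\,\big(\lambda_s-\partial f/\partial t_s\big).$$
Here $\lambda_s$ is the coefficient of condition (A) rooted at $s$, divided equally over the orbit of $s$. The polynomial $f$ is the linear combination of the polynomials in the conditions (B) for $\gamma$. The $q_s$ are not all zero, and
$$E+\deg q_s\le6,\qquad\partial q_s/\partial t_{s'}=\partial q_{s'}/\partial t_s.\tag{14}$$
We will show that they all vanish.

**Step 2: oscillating test functions.** Take a block of this size, with rationally independent ages in $(0,1)$. Let $\tau_e>0$ be the age difference across edge $e$. As the ages vary locally, $\tau$ moves in a rational subspace $\mathcal S\subset\mathbb R^E$ of dimension $V-1$.

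Choose a generic $z\in\mathcal S^\perp$. Let $Z_i$ be the sum of $z_e$ over the edges from $i$ to younger vertices. Orthogonality says that $Z_i$ also equals the sum over the edges from $i$ to older vertices.

Mark an edge $e_0$. For every nonempty edge set $A$ not containing $e_0$,
$$\sum_{e\in A}z_e\tau_e\ne0.\tag{15}$$
Indeed, in a block some cycle contains both $e_0$ and an edge of $A$. For the signed indicator of that cycle, the sum is nonzero by rational independence. So it is nonzero for generic $z$.

Let $f_e(t)=b_e(t)e^{iNz_et}$, where $b_e\ge0$ is a narrow smooth bump at $\tau_e$. In (13), take $\chi=f_{e_0}$ and differentiate at $\psi^*$ once in each direction $f_e$, $e\ne e_0$.

Terms in which $\lambda$ is differentiated decay faster than every power of $N$. To see this, use the gap representation from Lemma 1. A derivative of $\Lambda_l'(\psi)\chi_k$ in a nonempty set $A$ of directions is a finite sum of integrals over orthants. Each has a smooth compactly supported amplitude, polynomial in $N$, and a phase linear in the gaps $s_i$. By (15) the phase does not vanish on the support. Repeated integration by parts with $\sum_is_i\partial_{s_i}$ produces no boundary terms and gives the decay.

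**Step 3: the leading term.** In the remaining terms, the $f_e$ are placed on pairs among at most $V$ vertices. For each placement and order of the ages, the possible differences lie in a rational subspace of dimension at most $V-1$. For narrow bumps, the term vanishes unless this subspace contains $\tau$. By rational independence it then equals $\mathcal S$.

In that case the $f_e$ connect all $V$ vertices, so the integral is entire in $(u,a)$ and the condition extracts a Taylor coefficient. Each $f_e$ carries a factor $u$. By maximality of $E$, the $f_e$ therefore occupy the edges of the condition's block bijectively. Call such a labelled block, with ages having differences $\tau$, a *realization*. It has the same signed cycles as the block we started from.

The edge $e_0$ must be a tree edge, because $\chi$ changes only $r$. Every other tree edge contributes $iNz_e$ to leading order. The highest power $N^{V-2}$ therefore comes from spanning trees with a single root $s$. These have weight $q_s$: in (B), the factor $a_s$ turns $f$ into $-\partial f/\partial t_s$.

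Call a vertex a *source* if it has no younger neighbour, and a *sink* if it has no older one. Such spanning trees exist only if $s$ is the only source. Their sum is $\prod_{i\ne s,o}Z_i$, where $o$ is the older end of $e_0$. This vanishes if any vertex other than $o$ is a sink.

All realizations induce the same measure on $\mathcal S$, since the differences along a spanning tree are unimodular coordinates. Let $N\to\infty$ and then shrink the bumps. We obtain
$$\sum q_s(t)\prod_{i\ne s,o}Z_i=0,\tag{16}$$
where the sum is over realizations with one source $s$ and one sink $o$, and with $e_0$ incident to $o$.

**Step 4: blocks with at most six edges.** After merging parallel edges, such a block is an edge, a cycle, a theta graph or $K_4$. A *step* along a path means an edge multiplicity together with a signed age difference. Identities obtained for generic ages extend to polynomial identities.

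*An edge.* Equation (16) says $q_s=0$.

*The graph $K_4$.* The only realizations are the given one and its time reversal. Marking the edge between the two oldest vertices excludes the reversal, so $q_s=0$.

*A cycle of length $m$.* Read its steps from the root, with differences $y_1,\dots,y_m$ summing to zero, and regard $q$ as a function of this word. Choose the first $k<m$ differences positive and the others negative, and mark an edge in step $k$.

The realizations in (16) permute the first $k-1$ steps and the last $m-k$ steps. They all have the same nonzero product of $Z_i$. So the symmetrization of $q$ over these two groups vanishes. Reading the cycle backwards gives the same conclusion for $k=m$.

- If $m=3$, take $k=2$.
- If $m=6$, then $q$ is constant by (14), hence zero.
- If $m=5$ and there is a double edge, take $k$ at that edge. Otherwise $q=q^0+\sum_l\kappa_ly_l$. Symmetrization gives $q^0=0$ and shows that each $\kappa_k$, $k\ge2$, is the mean of its predecessors. So the $\kappa_l$ are equal, and $q=0$.
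- If $m=4$, the choices $k=3$ and $k=2$ make $q$ antisymmetric in the first two steps and in the last two. Each antisymmetry needs an extra edge or an extra degree. By (14), three cases remain.

  1. $E=6$. Then $q$ equals a constant $\kappa$ on the words $1212$ and $2121$, equals $-\kappa$ on $1221$ and $2112$, and is otherwise zero. Since $1221$ was omitted, $\kappa=0$.
  2. $E=5$. Number the vertices cyclically, with the double edge joining $0$ and $1$. Then $q_0=\kappa(t_0-2t_3+t_2)$ and $q_3=-\kappa(t_3-2t_2+t_1)$. The second relation in (14) gives $\kappa=0$.
  3. $E=4$. Then $q_0=\kappa(2t_1-t_0-t_2)(2t_3-t_0-t_2)$, and $q_1$ is its cyclic shift. Again (14) gives $\kappa=0$.

*A theta graph.* Three paths join two hubs, and at least two of the paths have interior vertices. Realizations rearrange the steps within each path.

First let $s$ be interior to one path. Choose ages that make $s$ the only source, put the only sink inside a second path, and make the third path monotone. Mark an edge at the sink. In every realization the first two paths each have an interior extremum. In (16) the source must therefore lie inside the first path and the sink inside the second.

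The terms of (16) thus differ only by rearrangements within monotone stretches, and they have the same nonzero product of $Z_i$. If the underlying simple graph has six edges, $q_s$ is constant and all these rooted graphs are isomorphic. If it has five edges, there is only one term. In both cases $q_s=0$.

Now let $s$ be a hub. Make two paths monotone and put the sink inside the third. Terms with an interior source already vanish, so again only rearrangements within monotone stretches remain. With six underlying edges this gives $q_s=0$. With five, it makes $q_s$ antisymmetric in the two steps of each path of length two. A nonzero $q_s$ would then have $E+\deg q_s\ge7$, contrary to (14).

All the $q_s$ vanish, which is the required contradiction. ∎

### D.3 Proof of Theorem 5

By Lemma 7, choose $\psi$ and a finite-dimensional space $X$ of functions $\chi$ on which $\Lambda'(\psi)$ is bijective. The determinant is polynomial in $\psi$, so we may scale $\psi$ to be as small as we wish. By Lemma 6, the map $\chi\mapsto\Lambda(\psi,\chi)$ has a nondegenerate zero at $0\in X$.

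For an integer $M$, set
$$R_t=r(t/M),\qquad D_t=M\,d(t/M),$$
and divide each discrete condition of level $j$ by $M^j$. In the gap representation of Lemma 1, the covered sums become Riemann sums over bounded sets. Uncovered gaps give $[M(e^{U/M}-1)]^{-1}\to1/U$, and ties have vanishing weight.

The rescaled conditions therefore converge to $\Lambda(\psi,\chi)$ as $M\to\infty$, uniformly on a small ball in $X$. By invariance of the Brouwer degree, for large $M$ they have a common zero in this ball.

It remains to realize this pair $(R,D)$ by a method. Put $w_j=R_{j+1}-R_j$ and $\kappa_t=\frac12(D_{t+1}-2D_t+D_{t-1})$. Both sequences are finitely supported and sum to one. We need a finite sequence $v$ with
$$\hat\kappa-|\hat w|^2=|1-e^{i\omega}|^2|\hat v|^2 .$$
The left side vanishes at zero. By the Fejér–Riesz theorem, it suffices to show that it is nonnegative.

View the left side as a function of $\sigma=M\omega$, for $|\sigma|\le\pi M$. It is even, and summation by parts shows that it equals $\frac14+O(1/|\sigma|)$ uniformly in $M$. It also converges locally in $C^2$, uniformly over our ball. At $\psi=\chi=0$ the limit is $\frac14(1-|\hat b(\sigma)|^2)$, which is at least a positive constant times $\min(\sigma^2,1)$. The left side is therefore nonnegative when $\psi$ and the ball are small and $M$ is large.

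We have constructed a method for which all conditions of levels one to six vanish. By Lemma 5 it has order seven. ∎
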